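# Driven synaptic dynamics in a mean-field network: from the tricritical law to arbitrarily slow power-law forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Luck–Mehta mean-field model of cooperating and competing binary synapses, with its two spontaneous rates now varying in time. At constant rates, the slowest relaxation is the tricritical $1/\sqrt t$ law. We prove that no periodic modulation of these rates improves on it, and that there are at most three periodic states, counted with multiplicity. This holds whenever neural activity is an increasing affine function of the mean synaptic strength with a non-negative bias. The original model has zero bias, and lies exactly on the boundary of this regime. Suppose that the bias is negative, however slightly, that the response is steep enough for critical points to exist, and that the Hebbian rate is small enough, depending on the bias. Periodic switching among eight fixed pairs of positive rates then yields $t^{-1/k}$ relaxation for any integer $k\ge1$, or any number of stable periodic states. In the absence of the Hebbian term, we obtain the complete phase diagram of relaxation laws under periodic driving.

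## I. INTRODUCTION

Human forgetting is often better described by a power law than by an exponential [1]. Most synaptic explanations of this fact give each synapse a hierarchy of hidden states or variables [2–4]. Luck and Mehta [5] proposed a collective explanation, reviewed in [6]. Their synapses are plain binary switches, which change spontaneously, by Hebbian cooperation, and by polarity-driven competition. The mean strength relaxes as $1/t$ on a critical manifold, and as $1/\sqrt t$ at its tricritical endpoint.

Signals enter that model through the two spontaneous rates. Its authors close by suggesting that elaborate protocols, such as cycles around the tricritical point, could produce much richer behaviour. Oscillating inputs are indeed known to support multi-level storage in models of neuronal activity [7]. It is therefore natural to ask how much slower forgetting can become, and how many more states can be stored, when the network is driven.

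The question concerns a scalar differential equation of degree four with periodic coefficients. For degree three, with a leading coefficient of fixed sign, there are at most three periodic solutions [8,9]. For degree four there is no bound in general [9]. Return maps are already very diverse for cubic equations whose non-linear coefficients vary freely [10]. The closest earlier work known to us is that of Malta, Saldanha and Tomei [11], who found six periodic solutions numerically for a fixed quartic with additive forcing. These results do not settle the synaptic problem. There the non-linear terms are frozen, and the driving acts through positive rates, which can only contract.

Here we show that the answer depends on a parameter which was set to zero in [5] for simplicity. This is the *bias*, i.e., the mean neural activity when strong and weak synapses are equally numerous. For zero or positive bias, the exponents of [5] are optimal over all periodic protocols. For negative bias, a steep enough response and a small enough Hebbian rate, every exponent $1/k$ occurs.

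Several of our tools are classical. Negative Schwarzian derivatives and cross-ratios are standard in one-dimensional dynamics [12], where changes of coordinate have been used to make the Schwarzian derivative of a single map negative [13]. The operator $L$ below comes from projective differential geometry [14]. Generating maps by Lie brackets [15] and adjusting switching times [16] are techniques of control theory. The first new ingredient is one explicit coordinate which serves for all protocols at once. The second is a way of obtaining flows of both signs from dynamics which cannot be reversed.

Section II describes the model. Section III proves the bound, and Section IV gives the construction. The phase diagram is assembled in Section V. Section VI deals with non-periodic protocols, and Section VII contains a discussion.

## II. THE MODEL

### A. Mean-field dynamics

Let $J\in[-1,1]$ be the mean synaptic strength, and $g(J)$ the mean neural activity. The mean-field equation of [5] reads

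$$\frac{dJ}{dt}=P(J;t)=Q(J)+\Omega(t)(1-J)-\omega(t)(1+J),\tag{1}$$

$$Q(J)=\alpha\,(g(J)^2-J)-\delta\,(1-J^2)(1-g(J)^2).\tag{2}$$

The potentiation and depression rates $\Omega$ and $\omega$ include the applied signals. The constants $\alpha$ and $\delta$ measure Hebbian cooperation and competition. We take

$$g(J)=A_0+\varepsilon J,\tag{3}$$

where $A_0$ is the bias. The model of [5] has $A_0=0$. Throughout we assume

$$\alpha\ge0,\qquad\delta>0,\qquad\varepsilon>0,\qquad|A_0|+\varepsilon<1.\tag{4}$$

The inhibitory case $\varepsilon<0$ follows by changing $g$ into $-g$. Primes denote derivatives with respect to the state variable.

### B. Protocols and relaxation laws

A *protocol* is a pair of positive, piecewise continuous functions $\Omega(t)$, $\omega(t)$. We have $P(-1;t)>0>P(1;t)$. The map $\Psi_t:J(0)\mapsto J(t)$ therefore sends $[-1,1]$ into $(-1,1)$ for $t>0$. It is analytic, with $\Psi_t'>0$.

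For a protocol of period $T$, the *periodic states* are the fixed points of the return map $F=\Psi_T$. They are finite in number. As $F$ is increasing, every solution converges to one of the corresponding periodic solutions.

The *multiplicity* of a fixed point $J_*$ is its order as a zero of $F(J)-J$. Convergence to a simple fixed point is exponential. Suppose instead that $F(J)=J+c(J-J_*)^{k+1}+\cdots$, with $k\ge1$ and $c\neq0$. Along any other orbit $J_n\to J_*$, the increments of $(J_n-J_*)^{-k}$ tend to $-kc$. Hence

$$|J(t)-J_*(t)|\asymp t^{-1/k},\tag{5}$$

where $\asymp$ means that the ratio stays between two positive constants at large times.

At constant rates, the quartic $P$ has an odd number of zeros in $[-1,1]$, counted with multiplicity, and so at most three. Only $k=1$ and $k=2$ are then possible, whatever the bias.

### C. The Schwarzian derivative

For a map with $\phi'>0$, set $S\phi=\phi'''/\phi'-\frac32(\phi''/\phi')^2$. Direct differentiation gives

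$$S(\phi\circ f)=(S\phi\circ f)\,f'^2+Sf,\qquad(\phi'^{-1/2})''=-\tfrac12\,S\phi\;\phi'^{-1/2}.\tag{6}$$

Applying the first identity to a short time step of (1), we obtain

$$S\Psi_t=\int_0^tP'''(\Psi_s;s)\,\Psi_s'^2\,ds.\tag{7}$$

For $A_0=0$ we have $P'''=-24\delta\varepsilon^2J$, so that this integrand has no fixed sign.

## III. NON-NEGATIVE BIAS: OPTIMALITY OF THE TRICRITICAL LAW

For $x_1<x_2<x_3<x_4$, define the cross-ratio

$$\chi(x)=\frac{(x_3-x_1)(x_4-x_2)}{(x_3-x_2)(x_4-x_1)}=1+\frac{(x_2-x_1)(x_4-x_3)}{(x_3-x_2)(x_4-x_1)}.\tag{8}$$

**Result 1.** *Assume (4) and $A_0\ge0$.*

*(a) Every periodic protocol has at most three periodic states, counted with multiplicity. Relaxation is therefore exponential, or of order $1/t$, or of order $1/\sqrt t$.*

*(b) For any protocol, periodic or not, any four solutions $J_1<J_2<J_3<J_4$ obey*

$$\int_0^\infty(\Omega+\omega)(J_2-J_1)(J_4-J_3)\,dt\le C\ln\chi(J(0)),\tag{9}$$

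*where $C$ depends only on $\alpha$, $\delta$, $\varepsilon$ and $A_0$.*

The proof consists in finding a coordinate in which the rate function has a negative third derivative for all values of the rates. Sections III A and III B are valid for either sign of $A_0$.

### A. Absorbing the Hebbian mechanism

Comparing the coefficients of $J^2$ and the values at $J=\pm1$ shows that

$$g^2-J=-\varepsilon^2(1-J^2)+\frac{1+g(-1)^2}{2}(1-J)-\frac{1-g(1)^2}{2}(1+J).$$

We can thus write

$$P=-W+\tilde\Omega(1-J)-\tilde\omega(1+J),\qquad\tilde\Omega\ge\Omega,\quad\tilde\omega\ge\omega,\tag{10}$$

with

$$W=(1-J^2)\,G,\qquad G=\delta(1-g^2)+\alpha\varepsilon^2=p\,(J-a)(b-J),\qquad p=\delta\varepsilon^2.$$

Since $G>0$ on $[-1,1]$, its roots obey $a<-1$ and $b>1$.

### B. An auxiliary function

Let $m\in(-1,1)$ be the mean of $J$ over $[-1,1]$ with weight $W$. Define

$$H(J)=24p\int_{-1}^J(m-x)\,W(x)\,dx,\qquad q=\frac{H}{W^2}.\tag{11}$$

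The polynomial $H$ has degree six and leading coefficient $-4p^2$. Both $H$ and $H'$ vanish at $\pm1$. As $W<0$ on $(a,-1)$ and on $(1,b)$, we also have

$$H(a)=-24p\int_a^{-1}(m-x)W\,dx>0,\qquad H(b)=24p\int_1^b(m-x)W\,dx>0.$$

The concave quadratic $H/(1-J^2)^2$ therefore has roots $\bar a<a$ and $\bar b>b$, and

$$q=\frac{4(J-\bar a)(\bar b-J)}{(J-a)^2(b-J)^2}.$$

This function is positive and analytic on $[-1,1]$. Its logarithmic derivative

$$\frac{q'}{q}=\frac1{J-\bar a}-\frac1{\bar b-J}-\frac2{J-a}+\frac2{b-J}$$

obeys

$$-\frac2{J-a}<\frac{q'}q<\frac2{b-J}.\tag{12}$$

We now introduce the linear operator

$$LX=X'''+2qX'+q'X,\tag{13}$$

and apply it to the three terms of (10). By (12), we have on the whole of $[-1,1]$

$$L(1-J)\le-2q\,\frac{b-1}{b-J}<0,\qquad L(1+J)\ge2q\,\frac{-1-a}{J-a}>0.\tag{14}$$

For the remaining term, $W\,LW=WW'''+H'$, so that $LW=W'''+24p(m-J)$. The quartic $W$ has leading coefficient $p$, and so $LW$ is a constant, which we call $\kappa$.

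To find its sign, set

$$E=WW''-\tfrac12W'^2+H.$$

Then $E'=\kappa W$ and $E(\pm1)=-2G(\pm1)^2$. Therefore

$$\kappa\int_{-1}^1W\,dJ=2\left(G(-1)^2-G(1)^2\right)=8\delta\varepsilon A_0\,\bigl(G(-1)+G(1)\bigr).\tag{15}$$

*The constant $\kappa=LW$ has the sign of the bias.*

### C. An adapted coordinate

Assume now $A_0\ge0$. Equations (10), (14) and (15) give

$$LP\le-c\,(\Omega+\omega)\quad\text{on }[-1,1],\tag{16}$$

where $c>0$ does not depend on the protocol.

We claim that the equation $\psi''+\frac12q\psi=0$ has a solution which is positive on $[-1,1]$. As $E$ is non-decreasing and $E(1)<0$, the function $v=\sqrt W$ obeys

$$\frac{v''}v+\frac q2=\frac{E}{2W^2}<0\quad\text{on }(-1,1).$$

Let $\psi_0$ be the solution with $\psi_0(-1)=0$ and $\psi_0'(-1)=1$. Suppose that it has a first zero $x_0\in(-1,1]$. On $(-1,x_0)$, the Wronskian $\psi_0'v-\psi_0v'$ has the positive derivative $-\psi_0v\,(v''/v+q/2)$. Yet it tends to $0$ at $-1$, and to $\psi_0'(x_0)v(x_0)\le0$ at $x_0$. This is a contradiction.

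Hence $\psi_0>0$ on $(-1,1]$. Adding a small positive multiple of a solution equal to $1$ at $-1$ gives the required $\psi$.

Define the coordinate $y$ by $dy/dJ=\psi^{-2}$. Equation (1) becomes $dy/dt=\hat P$, with $\hat P=P/\psi^2$. Using $\partial_y=\psi^2\partial_J$, we find successively

$$\partial_y\hat P=P'-2P\psi'/\psi,$$

$$\partial_y^2\hat P=\psi^2P''-2\psi\psi'P'+(q\psi^2+2\psi'^2)P,$$

$$\partial_y^3\hat P=\psi^4\,LP\le-\hat c\,(\Omega+\omega),\qquad\hat c>0.\tag{17}$$

### D. Proof of Result 1

Let $\hat F$ be the return map in the coordinate $y$. Equation (7), applied in that coordinate, and (17) give $S\hat F<0$. By (6), $\hat F'^{-1/2}$ has a positive second derivative. It therefore takes the value $1$ at most twice, counted with multiplicity. By Rolle's theorem, $\hat F(y)-y$ has at most three zeros, counted with multiplicity. This proves (a).

For (b), write $[ij]$ and $[1234]$ for the divided differences of $\hat P$ at the points $y_i(t)$. Then

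$$\frac{d}{dt}\ln\chi(y)=[13]+[24]-[23]-[14]=(y_2-y_1)(y_4-y_3)\,[1234].$$

The last factor equals $\frac16\partial_y^3\hat P$ at an intermediate point. We integrate over time, using (17) and $\ln\chi>0$. This gives (9) with $y$ in place of $J$.

Differences in $y$ and in $J$ have bounded ratios. By (8), the same holds for $\chi(y)-1$ and $\chi(J)-1$, and hence for $\ln\chi(y)$ and $\ln\chi(J)$. This proves (b). ∎

The extremal model used for illustration in [5], with $\varepsilon=1$ and $A_0=\alpha=0$, lies on the boundary of (4). Part (a) still holds there. On $(-1,1)$, which contains all the periodic states, one may take $\psi=1-J^2$ and $q=4/(1-J^2)$. Then $LW=0$ and $L(1\pm J)=\pm8(1\pm J)/(1-J^2)^2$.

## IV. NEGATIVE BIAS: ARBITRARILY SLOW RELAXATION

A *setting* is a pair $(\Omega,\omega)$ of positive constant rates. We identify it with its rate function $X$, and write $e^{tX}$ for its flow. A *schedule* is a finite succession of settings with given durations.

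An *embedding* is a smooth map $f:[-1,1]\to\mathbb R$ with $f'>0$. Convergence of maps always means uniform convergence of every derivative on compact sets.

We shall need the steepness condition

$$(A_0+\varepsilon)(A_0+5\varepsilon)>1.\tag{18}$$

For $A_0=0$, this is the condition $\varepsilon^2>1/5$ found in [5] for the existence of a critical manifold at $\alpha=0$.

**Result 2.** *Assume (4), (18) and $A_0<0$. There is an $\alpha_0>0$, depending on $\delta$, $\varepsilon$ and $A_0$, such that for each $0\le\alpha<\alpha_0$ there are eight settings and an open interval $I\subset(-1,1)$ with the following property.*

*Let $f$ be any embedding into $I$, let $J_*\in(-1,1)$, and let $r\ge0$ be an integer. Then $f$ is a limit of maps produced by schedules of these settings, each having exactly the same derivatives of orders $0,\dots,r$ as $f$ at $J_*$.*

*For $\alpha=0$, the settings can be chosen so that $I$ contains any prescribed compact subinterval of $(-1,1)$.*

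The idea is to squeeze all initial conditions into a tiny interval, to reshape that interval, and to amplify it again. At small scales, the left critical, right critical and tricritical points supply the flows of $x^2$, $-x^2$ and $-x^3$. A negative bias supplies $+x^3$. Together with affine maps, these generate all increasing maps.

### A. Linearising coordinates

Let $z$ be a simple zero of a setting $X$, and $\lambda=X'(z)$. On the largest interval around $z$ containing no other zero, the function

$$K_X(J)=(J-z)\exp\int_z^J\left(\frac{\lambda}{X(x)}-\frac1{x-z}\right)dx\tag{19}$$

has a positive derivative. It obeys $K_X'(z)=1$ and $K_X\circ e^{tX}=e^{\lambda t}K_X$. We use it in two cases.

If a setting $V$ has $V'<0$ on $[-1,1]$, with zero $z$, then $K=K_V$ is an embedding, and

$$e^{|V'(z)|t}\,(e^{tV}-z)\to K\qquad(t\to\infty).\tag{20}$$

If a setting $U$ has a zero $u$ with $\lambda=U'(u)>0$, let $I$ be the interval between the two neighbouring zeros. The function $K_U$ maps $I$ onto $\mathbb R$. Its inverse $h$ obeys

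$$e^{tU}(h(x))=h(e^{\lambda t}x),\qquad h(0)=u,\qquad h'(0)=1.\tag{21}$$

Taking Schwarzian derivatives at $x=0$ and using (7), we get

$$Sh(0)=\frac{Q'''(u)}{2\lambda}.\tag{22}$$

### B. The eight settings

We first take $\alpha=0$. Then $Q=-(1-J)R$, with $R=\delta(1+J)(1-g^2)$. As $R$ is a product of positive affine factors, $R'/R$ decreases strictly on $(-1,1]$, starting from $+\infty$. Condition (18) is equivalent to $R'(1)<0$. It implies that $R'<0$ exactly on some interval $(J_m,1]$, with $R'(J_m)=0$.

#### 1. Critical settings

Define

$$\omega_c(J)=\tfrac12\bigl((1-J)Q'+Q\bigr),\qquad\text{so that}\qquad(1-J)P'+P=2(\omega_c-\omega).\tag{23}$$

Here $\omega_c=-\frac12(1-J)^2R'$ is positive on $(J_m,1)$ and vanishes at both ends. For $c$ in this interval, the rates

$$\omega=\omega_c(c),\qquad\Omega=\frac{\omega(1+c)-Q(c)}{1-c}$$

are positive, and give $P(c)=P'(c)=0$.

We have $\omega_c'=\frac12(1-J)Q''$. There are thus points $c_1<c_2$ in $(J_m,1)$ with $Q''(c_1)>0>Q''(c_2)$. Between them, the quadratic $Q''$ has a simple zero $c_3$, with $Q'''(c_3)<0$. We obtain three settings with leading terms

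$$X_1\approx p_1(J-c_1)^2,\qquad X_2\approx-p_2(J-c_2)^2,\qquad X_3\approx-p_3(J-c_3)^3,\tag{24}$$

where all $p_i>0$. The sign of $A_0$ has played no role so far.

#### 2. Settings giving a positive Schwarzian derivative

We next find settings $U$ and $V$ as in Section IV A, and a map $\Phi$ produced by one further setting, such that

$$\Theta=K\circ\Phi\circ h\qquad\text{obeys}\qquad S\Theta(0)>0.\tag{25}$$

Allow vanishing rates for a moment. Take $u=1-\eta$, with $\eta$ small, and let $U$ have $\Omega=R(u)$ and $\omega=0$. Then

$$U=(1-J)\bigl(R(u)-R(J)\bigr),\qquad\lambda=-\eta R'(u)>0.$$

By (22), $Sh(0)=O(1/\eta)$.

For any rates, we have $\frac{d}{dt}\bigl(q(\Psi_t)\Psi_t'^2\bigr)=(q'P+2qP')\Psi_t'^2$. Combining this with (7) gives

$$S\Psi_t+q(\Psi_t)\,\Psi_t'^2-q=\int_0^t(LP)(\Psi_s;s)\,\Psi_s'^2\,ds.\tag{26}$$

Now switch both rates off. Then $P=-W$, and $LP=|\kappa|>0$ by (15). The solution starting at $u$ tends to $-1$, and $\Psi_t'(u)=W(\Psi_t(u))/W(u)\to0$. Changing variables from $s$ to $J$ in (26), we find

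$$\lim_{t\to\infty}S\Psi_t(u)=q(u)+\frac{|\kappa|}{W(u)^2}\int_{-1}^uW\,dJ.\tag{27}$$

As $W(u)\le2\delta\eta$, this is at least a positive constant times $1/\eta^2$. We can therefore fix $\eta$, and then $t$, such that $S\Psi_t(u)+Sh(0)>0$.

To restore positive rates, let $\rho$ be large. Give $U$ the rates $(R(1-\eta),1/\rho)$, and $V$ the rates $(\rho,\rho)$. Let $\Phi$ be the flow of the setting $(1/\rho,1/\rho)$ over the time $t$.

As $\rho\to\infty$, the simple zero $u$ and its slope $\lambda$ tend to their previous values, and $\Phi\to\Psi_t$. Moreover $V/\rho\to-2J$, so that $K$ tends to the identity by (19). Since

$$S\Theta(0)=S(K\circ\Phi)(u)+\frac{Q'''(u)}{2\lambda},$$

inequality (25) holds for all large $\rho$. We fix such a $\rho$.

#### 3. Small Hebbian rates, and transport settings

Properties (24) and (25) rest on simple zeros and strict inequalities. They persist for $0\le\alpha<\alpha_0$, with $c_3$ and the critical rates adjusted continuously. Fix such an $\alpha$.

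Choose an open interval $Z$ containing $c_1,c_2,c_3,u$ and $z$, whose closure lies in $(-1,1)$. Choose two last settings with $X_+>0>X_-$ on this closure. One of them carries any given point of $Z$ to any other in a bounded time.

### C. Squeezing and amplifying

Let $\mathcal M$ be the set of embeddings which are limits of maps of schedules. It is stable under composition on the left with the map of any schedule.

Let $\mathcal A$ be the set of embeddings $f$ such that $h\circ(\sigma f+\tau)\in\mathcal M$ for all $\sigma>0$ and all real $\tau$. This set is closed among embeddings. Our aim is to show that it contains all of them.

For any $c\in Z$ and any embedding $f$, the following two rules hold.

**(A)** *If $F_n\in\mathcal M$, $0<s_n\to0$ and $(F_n-c)/s_n\to f$, then $f\in\mathcal A$.*

Given $\sigma$ and $\tau$, put $d_n=c-\tau s_n/\sigma$. Then $\sigma(F_n-d_n)/s_n\to\sigma f+\tau$. Let $T_n$ be a flow of $X_+$ or $X_-$ carrying $d_n$ to $u$. Its duration is bounded, so that each derivative of $T_n$ is bounded, and $T_n'$ is bounded away from zero.

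With $\ell_n=s_nT_n'(d_n)/\sigma\to0$, Taylor expansion at $d_n$ gives

$$\ell_n^{-1}\,h^{-1}\circ T_n\circ F_n\to\sigma f+\tau.$$

We now apply $U$ for a time $\lambda^{-1}\ln(1/\ell_n)$. By (21), the resulting elements of $\mathcal M$ converge to $h\circ(\sigma f+\tau)$.

**(B)** *If $f\in\mathcal A$, there are $F_s\in\mathcal M$ with $(F_s-c)/s\to f$ as $s\to0^+$.*

Indeed, let $T_0$ be a flow of $X_+$ or $X_-$ carrying $u$ to $c$, and take $F_s=T_0\circ h\circ\bigl(sf/T_0'(u)\bigr)$.

Rule (A) and (20) show that $K\circ F\in\mathcal A$ for every $F\in\mathcal M$. In particular, $K\in\mathcal A$.

### D. Generating all increasing maps

Consider a smooth map $\phi$ on an open interval, with $\phi'>0$. We call it *admissible* if $\phi\circ f\in\mathcal A$ whenever $f\in\mathcal A$ takes its values in that interval.

Increasing affine maps are admissible, and so are compositions of admissible maps. The map $\Theta$ is admissible too, because $f\in\mathcal A$ implies $\Phi\circ h\circ f\in\mathcal M$.

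We call a polynomial vector field $Y(x)$ admissible if $e^{tY}$ is admissible on its domain for every $t\ge0$. The fields $\pm1$ and $\pm x$ are admissible.

#### 1. The fields $x^2$, $-x^2$ and $-x^3$

Given $f\in\mathcal A$, take $F_s$ from rule (B) with $c=c_i$. Let $n$ be the order of the zero of $X_i$ in (24), and apply $X_i$ for a time $t/(p_is^{n-1})$.

In the variable $x=(J-c_i)/s$ and in rescaled time, the field converges to $Y=x^2$, $-x^2$ or $-x^3$ respectively. The rescaled maps therefore converge to $e^{tY}\circ f$, whenever this is defined. By rule (A), this limit is in $\mathcal A$.

#### 2. The field $+x^3$

We use the convergence theorem for one-step integration methods [17] in the following form. Suppose that, for some integer $n\ge1$,

$$\phi_s(x)=x+s^nY(x)+O(s^{n+1})\qquad(s\to0^+),\tag{28}$$

together with all $x$-derivatives, on compact sets. Then the $\lfloor t/s^n\rfloor$-th iterate of $\phi_s$ converges to $e^{tY}$ on its domain. Convergence of the derivatives follows by applying the same theorem to the variational equations. As $\mathcal A$ is closed, $Y$ is admissible if the $\phi_s$ are.

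Compose $\Theta$ with an increasing affine map to bring it to the form $x+\beta_2x^2+\beta_3x^3+\cdots$. Then compose it with $x/(1+\beta_2x)$, which is a flow of $x^2$ or $-x^2$. This gives an admissible map near $0$,

$$\phi(x)=x+(\beta_3-\beta_2^2)x^3+O(x^4),\qquad\beta_3-\beta_2^2=\tfrac16S\Theta(0)>0.$$

The maps $\phi_s(x)=\phi(sx)/s$ are admissible and obey (28) with $n=2$. Hence $+x^3$ is admissible.

#### 3. All polynomial fields

Let $\mathcal V$ be the set of polynomials $Y$ such that both $Y$ and $-Y$ are admissible. It is closed under multiplication by real numbers.

Applying (28) to $e^{sY_1}\circ e^{sY_2}$ shows that it is closed under sums. Applying (28) to $e^{sY_1}\circ e^{sY_2}\circ e^{-sY_1}\circ e^{-sY_2}$, and exchanging $Y_1$ and $Y_2$, shows that it is closed under the bracket $Y_1Y_2'-Y_2Y_1'$.

The set $\mathcal V$ contains $1$, $x$, $x^2$ and $x^3$. The bracket of $x^2$ and $x^n$ is $(n-2)x^{n+1}$. It therefore contains every polynomial.

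#### 4. All embeddings

Let $f$ be any embedding. Extend $f$ and $K$ to increasing diffeomorphisms of $\mathbb R$, and set $f_t=(1-t)K+tf$ for $0\le t\le1$. Then $\partial_tf_t=Y_t\circ f_t$, for the smooth field $Y_t=(f-K)\circ f_t^{-1}$.

Take a compact interval containing all the $f_t([-1,1])$ in its interior. There, $Y_t$ can be uniformly approximated, with any given number of derivatives, by fields which are polynomial in $x$ and piecewise constant in $t$. Their flows are admissible, and converge to that of $Y_t$. As $K\in\mathcal A$, we conclude that $f\in\mathcal A$.

Since $h$ maps $\mathbb R$ onto $I$, *every embedding into $I$ belongs to $\mathcal M$.* This has the following consequence.

**(C)** *Any schedule can be continued so that its total map is arbitrarily close to any given embedding $f$ into $I$.*

Indeed, let $B$ be the map of the schedule. Extend $f\circ B^{-1}$ from $B([-1,1])$ to an embedding of $[-1,1]$ into $I$, and append a schedule approximating it.

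### E. Exact tuning

Write $j(F)\in\mathbb R^{r+1}$ for the derivatives of orders $0,\dots,r$ of $F$ at $J_*$. Consider a schedule with $r+1$ marked pieces, the $i$-th of which applies $X_+$ for a time $1+\theta_i$. Let $B_\theta$ be its map. Let $D_i$ be the map of everything preceding the $i$-th marked piece, at $\theta=0$. The chain rule gives

$$\left.\frac{\partial B_\theta}{\partial\theta_i}\right|_{\theta=0}=B_0'\,v_i,\qquad v_i=\frac{X_+\circ D_i}{D_i'}.\tag{29}$$

We can make the vectors $j(v_i)$ linearly independent. Choose $r+1$ polynomials $w_i$ with $w_i(J_*)>0$ and with independent $j(w_i)$. Near $J_*$, solve $D'=X_+(D)/w_i$ with $D(J_*)=u$, and extend the solution to an embedding into $I$. By rule (C), the $D_i$ can be chosen one after the other, as close as we wish to these embeddings. Then $j(v_i)$ is close to $j(w_i)$.

Now let $f$ be the target. Extend $f\circ B_0^{-1}$ to an embedding $\bar f$ into $I$. The map $\theta\mapsto j(\bar f\circ B_\theta)$ equals $j(f)$ at $\theta=0$. Its partial derivatives there are the vectors $j(f'v_i)$, which are independent because $f'(J_*)>0$.

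Take maps of schedules $F_n\to\bar f$. The maps $\theta\mapsto j(F_n\circ B_\theta)$ converge to the previous one in $C^1$ near $\theta=0$. The inverse function theorem therefore provides $\theta_n\to0$ with $j(F_n\circ B_{\theta_n})=j(f)$ for all large $n$. We also have $F_n\circ B_{\theta_n}\to f$.

It remains to enlarge $I$ when $\alpha=0$. The backward flow of $Q$, over a long enough time $t_1$, carries any given compact subinterval of $(-1,1)$ into $(1-\eta,1)$. As $\rho\to\infty$, the interval $I$ eventually contains any compact subinterval of $(1-\eta,1)$, because the limit of $U$ is positive there and has a simple zero at $1-\eta$.

For large $\rho$, the flow of $(1/\rho,1/\rho)$ over the time $t_1$ thus maps $I$ onto an interval containing the given one. We append this piece to all schedules, and replace $I$ by its image. This completes the proof of Result 2. ∎

### F. Multicritical cycles

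**Result 3.** *Under the assumptions of Result 2, including $\alpha<\alpha_0$, periodic protocols made of the same eight settings realise each of the following.*

*(a) For any integer $k\ge1$, a periodic state approached as $t^{-1/k}$. For even $k$ it attracts every solution. For odd $k$ it attracts every solution starting above it.*

*(b) For any integer $n\ge1$, exactly $n$ exponentially attracting periodic states.*

For (a), take $J_0<J_*$ in $I$. Let $f$ be the flow of $-(J-J_*)^{k+1}$ if $k$ is even, and of $-(J-J_*)^{k+1}(J-J_0)$ if $k$ is odd. Over a long enough time, $f$ is an embedding into $I$.

The ratio $(J-f(J))/(J-J_*)^{k+1}$ is continuous and positive on $[-1,1]$ in the first case, and on $[J_*,1]$ in the second. Result 2 with $r=k$ provides a schedule whose map $F$ makes $(F-f)/(J-J_*)^{k+1}$ uniformly small, by Taylor's formula. The same ratio is therefore positive for $F$. Repeating the schedule periodically and using (5) proves (a).

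For (b), let $f$ be a long-time flow of $-\prod_{i=1}^{2n-1}(J-J_i)$, with distinct $J_i\in I$. It has $2n-1$ simple fixed points, of which $n$ are attracting. Every sufficiently close map has the same property. ∎

### G. Modulating the neural response

The unbiased model can be brought into the same regime by an arbitrarily small modulation of its slope.

**Result 4.** *Let $A_0=0$ and $1/5<\varepsilon^2<1$. Let $\tilde\varepsilon\in(0,1)$ be different from $\varepsilon$. For small enough $\alpha\ge0$, the conclusions of Results 2 and 3 hold if we allow a ninth setting, during which the slope is $\tilde\varepsilon$.*

The sign of the bias was used only in (27), which we now replace. At $\alpha=0$ we have $LQ=0$ by (15). The non-linear term with the second slope is

$$\tilde Q=\frac{\tilde\varepsilon^2}{\varepsilon^2}\,Q-\delta\left(1-\frac{\tilde\varepsilon^2}{\varepsilon^2}\right)(1-J^2).$$

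As $L(1-J^2)=\mp4q$ at $J=\pm1$, we have $L\tilde Q>0$ on some interval $[x_2,x_1]\subset(-1,1)$.

With both rates switched off, apply $Q$ until the solution starting at $u>x_1$ reaches $x_1$. Apply $\tilde Q$ until it reaches $x_2$, and $Q$ thereafter. Only the middle piece contributes to the integral in (26), and $\Psi_s'(u)=W(x_1)/W(u)$ when that piece begins. Hence

$$\lim_{t\to\infty}S\Psi_t(u)=q(u)+\frac{c}{W(u)^2},$$

where $c>0$ is independent of $u$. This is again of order $1/\eta^2$. The rest of the proof is unchanged, with $\Phi$ made of these three pieces at rates $(1/\rho,1/\rho)$. ∎

## V. DEPENDENCE ON PARAMETERS AND PHASE DIAGRAM

We return to a fixed response. It remains to see whether driving can create slow relaxation when (18) fails.

Along a periodic solution, $P/(1-J)=-\frac{d}{dt}\ln(1-J)$ has zero mean. By (23),

$$\ln F'(J_*)=\int_0^TP'\,dt=2\int_0^T\frac{\omega_c(J(t))-\omega(t)}{1-J(t)}\,dt.\tag{30}$$

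If $\omega_c\le0$ on $(-1,1)$, every fixed point has $F'<1$. There is then exactly one, and relaxation is exponential. This holds for any $\alpha$ and $A_0$. For $\alpha=0$, Section IV B shows that it applies precisely when (18) fails.

The phase diagram of the periodically driven model at $\alpha=0$ is therefore complete:

| Parameters | Largest number of periodic states, with multiplicity | Possible relaxation laws |
|---|---|---|
| (18) fails | 1 | exponential |
| (18) holds, $A_0\ge0$ | 3 | exponential, $1/t$, $1/\sqrt t$ |
| (18) holds, $A_0<0$ | unbounded | exponential, $t^{-1/k}$ for every $k\ge1$ |

Every law listed is attained. In the second line, the constant settings (24) already give both power laws. In the third line, no other law is possible, by Section II B.

As an example, take $\varepsilon=0.8$ and $\alpha=0$. At $A_0=0$, no cycle gives a decay slower than $1/\sqrt t$. For any $A_0\in(-0.2,0)$, there is a cycle with a single periodic state, towards which all other solutions relax as $t^{-1/100}$.

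## VI. LEARNING AND FORGETTING

Suppose that learning has left a graded value in $J(0)$. Its trace at later times is measured by the gaps between solutions. We now allow non-periodic protocols.

### A. Ageing at non-negative bias

Let $A_0\ge0$, and let $\Omega+\omega$ be bounded below by a positive constant. By (9), two disjoint gaps cannot both remain above a positive multiple of $t^{-1/2}$. A single gap may persist, as it does in the bistable regime.

The exponent $1/2$ is sharp whenever there is a tricritical setting $P_T$, with triple zero $J_T$. Take $\nu>1/2$, and add the decaying signals

$$\frac{\nu(1+J_T)}{2(1+t)}\qquad\text{and}\qquad\frac{\nu(1-J_T)}{2(1+t)}$$

to its potentiation and depression rates. The difference $x=J-J_T$ then obeys

$$\frac{dx}{dt}=P_T-\frac{\nu x}{1+t}.$$

As $P_T$ has the sign of $-x$, we have $|x|\le2(1+t)^{-\nu}$. Thus $P_T'=O(x^2)$ is integrable in time, uniformly in $J(0)$, and $\Psi_t'\asymp t^{-\nu}$ on the whole of $[-1,1]$.

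A graded memory can therefore be kept with amplitude $t^{-\nu}$ for every $\nu>1/2$, but not for $\nu=1/2$.

### B. Recall at negative bias

Under the assumptions of Result 2, choose an embedding $f$ into $I$ which equals the identity on a compact subinterval $I_0$ of $I$. Apply rule (C) repeatedly, with increasing accuracy, inserting a piece of unit duration at each stage. This gives a single protocol and times $t_n\to\infty$ such that

$$J(t_n)\to J(0)\qquad\text{uniformly for }J(0)\in I_0.\tag{31}$$

The protocol does not depend on the stored value, and its rates stay between two positive constants. At $\alpha=0$, $I_0$ may be any compact subinterval of $(-1,1)$.

No such protocol exists for a fixed response with $A_0\ge0$. The gaps would be bounded below during a unit time after each $t_n$, in contradiction with (9).

## VII. DISCUSSION

The relaxation laws of Luck and Mehta are optimal for their model over all periodic modulations of the spontaneous rates. Cycles around the tricritical point, of whatever size or shape, give no new exponent and no third stable state.

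This optimality depends on the sign of the bias, which the classification at constant rates does not detect. A negative bias means that slightly fewer than half of the neurons are active when strong and weak synapses are balanced. With a steep enough response and a weak enough Hebbian term, it suffices to remove both limitations. The construction needs no hidden synaptic variable. It uses all three kinds of critical point found in [5], and only the timing changes from one exponent to the next.

Our results concern the deterministic mean-field equation. They do not estimate the effects of finite-size noise, or the storage capacity for a stream of random patterns studied in [2,4]. The $t^{-1/k}$ laws require exactly tuned durations, whereas the multistability of Result 3(b) survives small timing errors. We have not bounded the length of the schedules. We have also left open the largest Hebbian rate at which all exponents remain available for a given negative bias.
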